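\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Source Coding Theorem for Truthful Reverse Auctions: Entropy Bounds on Base Station Utility in D2D Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In Device-to-Device relaying, a base station (BS) buys transmission power from relay nodes whose valuations for power are private. The truthful auction of Aditya et al.\ pays each winner a bonus equal to its marginal contribution, so the BS loses the sum of the bonuses relative to complete information. We determine how much of this loss is avoidable in each given network, when valuations lie in known finite sets and interference costs are linear. We show that the losses of every dominant-strategy truthful, ex post individually rational auction obey a Kraft inequality. Conversely, every code for the bonuses yields such an auction. For normal and selection relaying without processing power, it follows that under every prior, however correlated, the least expected loss lies between $J-D\ln(1+e)$ and $J$. Here $J$ is a conditional entropy of the bonuses and $D$ is the number of destination nodes. The gap is less than the revenue from one bit/s/Hz per destination node, and the constant $\ln(1+e)$ is optimal. Processing power, amplify-and-forward and decode-and-forward widen the gap by explicit terms. We show that the terms for processing power and decode-and-forward have the right order.
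\end{abstract}}

\maketitle

\section{Introduction}

Device-to-Device (D2D) communication lets a base station (BS) reach a poorly covered user through another user's handset. The handset spends battery energy and must be paid for it, but only its owner knows what that energy is worth. The BS therefore earns less than it would under complete information. We call the shortfall the \emph{loss} of the BS.

Aditya, Pancholi, Priyanka and Kasbekar~\cite{source} studied this problem with many relay nodes and destination nodes. Their third auction is designed to approximately maximize the BS's utility. It chooses the efficient powers and a maximum weight matching, and it pays each winner its cost plus a \emph{bonus} equal to its marginal contribution. They proved that the auction is truthful and measured its loss by simulation. They did not bound its distance from the best truthful auction.

In this paper, we determine that distance up to an additive gap per destination node. We do so separately for each network and each prior, rather than in the worst case. We assume that valuations lie in known finite sets, as they do when battery levels are quantized, and that interference costs are linear in power. We require dominant-strategy truthfulness and ex post individual rationality.

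Our main finding is that \emph{the unavoidable loss is the number of nats needed to describe the bonuses}. The auction of~\cite{source} loses the bonuses themselves, which corresponds to writing them in unary. For normal and selection relaying without processing power, with $D$ destination nodes, our results are as follows.
\begin{enumerate}
\item Every truthful auction, even a randomized one, defines codes for the bonuses. At every valuation profile, its loss is at least the total code length minus $D\ln(1+e)$ (Theorem~\ref{th:lower}).
\item Every family of codes defines a deterministic truthful auction whose loss is at most the total code length. It uses the matching of~\cite{source} and changes only the powers and payments (Theorem~\ref{th:upper}).
\item Hence, under every prior, a conditional entropy gives the optimal BS utility \emph{to within the revenue from one bit/s/Hz per destination node} (Theorem~\ref{th:entropy}). The constant $\ln(1+e)$ is optimal (Theorem~\ref{th:tight}).
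\end{enumerate}
The theorems also cover the other cases, with a wider gap. Processing power adds the spread of the processing cost. For amplify-and-forward and decode-and-forward, the gap grows doubly logarithmically in the ratio of the second hop's strength to the first hop's.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:auction} gives the matching auction. Section~\ref{sec:compare} derives the entropy formula and its consequences. Section~\ref{sec:tight} contains the tight examples, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{source}, from which we take the model, the matching and the benchmark. Relay pricing under incomplete information is studied in~\cite{xiao}. A truthful multi-attribute relay auction is compared numerically with a complete information baseline in~\cite{hurst}. In contrast, we prove matching bounds on the buyer's loss over all truthful auctions.

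For independent valuations, optimal mechanisms follow from the theory of Myerson~\cite{myerson}. The idea of buying less than the efficient quantity in order to reduce information rent is classical~\cite{baron},~\cite{che}. We use that idea and the standard payment formula. However, this theory does not extend to arbitrary correlated priors. Bergemann, Heumann and Morris~\cite{bhm} recently found the best share of the efficient surplus that a buyer with power utility can guarantee from one seller. Theirs is a worst-case ratio, whereas our bounds are additive and hold for each instance.

For correlated valuations, an optimal randomized single-item auction can be found by linear programming over the support of the prior~\cite{dfk}. Ronen's lookahead auction~\cite{ronen} keeps the efficient winner and sets its price from its distribution given the other bids. It earns half of the optimal revenue, a guarantee that extends to matroids~\cite{cfk}, but its analogue for payment minimization can perform poorly~\cite{minooei}. Our auction borrows the lookahead structure. With Shannon rates and power control, we show that this structure is optimal up to an additive gap. Ex post individual rationality is essential here, since without it correlation can be used to extract the full surplus~\cite{cremer}.

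Entropy measures the cost of ignorance in gambling with logarithmic utility~\cite{kelly},~\cite{barron}, where the underlying constraint is a budget. In our problem, the corresponding constraint has to be derived from the incentives of the relay nodes. Quantization theory is applied to nonlinear pricing in~\cite{byz}, but the loss there comes from a limit on the menu size. Our goal of a one-bit gap is modelled on~\cite{etw}. We also use Leonard's theorem on assignment prices~\cite{leonard} and Grenander's monotone density estimator~\cite{grenander}. We know of no earlier result that characterizes the optimal loss of an auction by an entropy.

\section{Network Model and Problem Formulation}
\label{sec:model}

\subsection{Network Model}

Let $\mathbf R$ be the set of relay nodes, $\mathbf D$ the set of $D$ destination nodes, and $E\subseteq\mathbf R\times\mathbf D$ the set of permitted pairs. The BS chooses a matching in $E$ and a power $P\in[0,P_{m,i}]$ for each matched relay $i$, where $P_{m,i}>0$. That relay incurs the cost $\alpha_i(P+P_{c,i})$, where $P_{c,i}\ge0$ is its processing power. The BS incurs the interference cost $c_iP$, where $c_i\ge0$, as in~\cite[Section 5.4]{source}.

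The valuation $\alpha_i$ is private and lies in a finite set $A_i\subset(0,\infty)$. These sets and all other parameters are known to the BS. We write $\alpha=(\alpha_i,\alpha_{-i})$ for a profile of valuations. The spread of the processing cost is
\[
\rho=\max_i\,(\max A_i-\min A_i)P_{c,i}.
\]

\subsection{Relaying Schemes}

The BS earns $a$ per unit of data rate, and each channel has bandwidth $W$. We take $aW/(2\ln2)$ as the unit of money, so that the rate $\frac W2\log_2F$ earns $\ln F$. One bit/s/Hz then earns $2\ln2\approx1.386$, which exceeds $\ln(1+e)\approx1.313$.

Let $\gamma_{i,j}P$ be the signal to interference plus noise ratio (SINR) from relay $i$ to destination $j$. Let $\sigma_i$ and $\tau_j$ be the SINRs from the BS to $i$ and to $j$. A destination without a relay gets rate $0$ under normal relaying and the direct rate $\frac W2\log_2(1+\tau_j)$ under the other schemes. By the rate formulas in~\cite{source}, assigning $i$ to $j$ raises the revenue by $\ln F_{i,j}(P)$, where $F_{i,j}(P)$ equals
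\begin{align*}
&1+\gamma_{i,j}P &&\text{(normal)},\\
&1+\frac{\gamma_{i,j}P}{1+\tau_j} &&\text{(selection)},\\
&\frac{\min\{1+\sigma_i,\,1+\tau_j+\gamma_{i,j}P\}}{1+\tau_j} &&\text{(DF)},\\
&1+\frac{\sigma_i\gamma_{i,j}P}{(1+\tau_j)(1+\sigma_i+\gamma_{i,j}P)} &&\text{(AF)}.
\end{align*}
Here DF is decode-and-forward and AF is amplify-and-forward. In these two schemes the first hop can limit the rate. We measure this effect by
\[
\kappa=\max\Big\{1,\ \max_{(i,j)\in E}\frac{\gamma_{i,j}P_{m,i}}{1+\sigma_i}\Big\}.
\]
The constant in our lower bound is
\begin{equation}
\label{eq:K}
K=\begin{cases}
1+e,&\text{normal, selection, DF with }\kappa=1,\\
9+\rho+\ln\kappa,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:rate}
Let $F=F_{i,j}$. The ratio $P/F(P)$ is nondecreasing. Also,
\begin{equation}
\label{eq:affine}
F(yP)\le1+\lambda yF(P)\qquad(0\le y\le1)
\end{equation}
holds with $\lambda=1$ for normal and selection relaying. If $P\le P_{m,i}/\kappa$, it holds with $\lambda=1$ for DF and $\lambda=2$ for AF.
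\end{lemma}

\begin{IEEEproof}
The first claim holds because $F$ is positive and concave. Inequality~\eqref{eq:affine} is immediate for the first two schemes. Now let $P\le P_{m,i}/\kappa$, so that $\gamma_{i,j}P\le1+\sigma_i$. For DF, we have $F(yP)\le1+y\gamma_{i,j}P/(1+\tau_j)$ and $\gamma_{i,j}P/(1+\tau_j)\le F(P)$. For AF, replacing $P$ by $yP$ reduces the denominator by a factor of at most $2$, so $F(yP)-1\le2y(F(P)-1)$.
\end{IEEEproof}

\subsection{Game Formulation}

\subsubsection{The Complete Information Benchmark}

The surplus of the pair $(i,j)$ at power $P$ is
\[
U_{i,j}(P,\alpha_i)=\ln F_{i,j}(P)-c_iP-\alpha_i(P+P_{c,i}).
\]
Its maximum over $[0,P_{m,i}]$ is the \emph{weight} $w_{i,j}(\alpha_i)$, and the least maximizer is the \emph{efficient power}. Define
\[
\bar P_i(\alpha_i)=\min\{P_{m,i},\,1/(\alpha_i+c_i)\}.
\]
If $\theta=\alpha_i+c_i$ and $P>1/\theta$, then Lemma~\ref{lem:rate} gives
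\begin{equation}
\label{eq:water}
U_{i,j}(P,\alpha_i)-U_{i,j}(1/\theta,\alpha_i)\le\ln(\theta P)-(\theta P-1)<0.
\end{equation}
So the efficient power is at most $\bar P_i(\alpha_i)$.

Let $m^*(\alpha)$ be the maximum weight matching, with ties broken by a fixed order on matchings. We call its relay nodes the \emph{winners}. Its weight $w_{max}(\alpha)$ is the utility of a BS that knows $\alpha$ and pays only costs. Let $w_{max}^{-i}(\alpha_{-i})$ be the maximum weight without relay $i$. The \emph{bonus} of $i$ is
\[
u_i(\alpha)=w_{max}(\alpha)-w_{max}^{-i}(\alpha_{-i})\ge0.
\]

\begin{lemma}
\label{lem:mono}
Fix $i$ and $\alpha_{-i}$, and write $u(\beta)=u_i(\beta,\alpha_{-i})$. Let $\beta'<\beta$.

(a) $0\le u(\beta')-u(\beta)\le\int_{\beta'}^{\beta}(\bar P_i(s)+P_{c,i})\,ds$.

(b) Suppose $i$ wins at $\beta$ with efficient power $Q$. Then it wins at $\beta'$ with some efficient power $Q'\ge Q$, and $u(\beta')-u(\beta)\ge(\beta-\beta')Q$.
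\end{lemma}

\begin{IEEEproof}
Each $w_{i,j}(s)$ is a maximum of affine functions of $s$. It is therefore convex, and its slope lies between $-(\bar P_i(s)+P_{c,i})$ and $0$ almost everywhere. This gives (a).

Passing from $\beta$ to $\beta'$ lowers the weight of no matching and does not change the weights of matchings without $i$. As the tie-breaking order is fixed, $i$ still wins. Evaluating each of the two efficient outcomes at the other valuation gives
\[
Q+P_{c,i}\le\frac{u(\beta')-u(\beta)}{\beta-\beta'}\le Q'+P_{c,i},
\]
which proves (b).
\end{IEEEproof}

\subsubsection{Objective}

An auction maps each declared profile to a matching, powers and payments, possibly at random. It is \emph{truthful} if declaring $\alpha_i$ maximizes the expected utility of relay $i$, whatever the others declare. Let $r_i(\alpha)$ be this expected utility. The auction is \emph{individually rational} (IR) if $r_i(\alpha)\ge0$ for all $i$ and $\alpha$. Expectations in these definitions are over the auction's own randomness only.

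The \emph{loss} is $w_{max}$ minus the expected utility of the BS:
\begin{equation}
\label{eq:loss}
L(\alpha)=w_{max}(\alpha)-\E\sum_{(i,j)}U_{i,j}(P_{i,j},\alpha_i)+\sum_ir_i(\alpha).
\end{equation}
The first sum is over the pairs chosen by the auction, and $P_{i,j}$ are the chosen powers. For a prior $\pi$ on $\prod_iA_i$, let $L^*(\pi)$ be the infimum of $\E_\pi L(\alpha)$ over all truthful IR auctions.

\begin{remark}
Two conventions differ from~\cite{source}. First, we allow a destination to go without a relay. This changes neither $w_{max}$ nor the bonuses if all pairs are permitted, all weights are nonnegative and $|\mathbf R|>D$. Second, we enforce an interference threshold $c_iP\le C_T$ by lowering $P_{m,i}$, instead of deleting edges.
\end{remark}

\subsection{Some Terminology and Notation}

We write $H$ for Shannon entropy and $I$ for mutual information, both in nats~\cite{cover}. A \emph{code} is a function $q:\mathbb R\to[0,\infty)$ such that
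\[
\int q(s)\,ds\le1\quad\text{and}\quad e^sq(s)\text{ is nondecreasing}.
\]
The \emph{length} of $t$ under $q$ is $-\ln q(t)$. The first condition is Kraft's inequality. The second limits the resolution of the code to about one unit. It implies that
\begin{equation}
\label{eq:tail}
\int_t^{t'}q(s)\,ds\ge q(t)\big(1-e^{-(t'-t)}\big)\qquad(t\le t'\le\infty).
\end{equation}
In particular, $q\le1$. The \emph{ironed entropy} of a real random variable $X$ with finitely many values is
\[
\bar H(X)=\inf_{q\text{ a code}}\E[-\ln q(X)].
\]
The next proposition computes it and shows that it is close to an ordinary entropy. Part (a) is Grenander's estimator~\cite{grenander} after a change of variable.

\begin{proposition}
\label{prop:entropy}
(a) Let $G$ be the distribution function of $e^{-X}$, let $\hat G$ be its least concave majorant on $[0,\infty)$, and let $\hat g$ be the left derivative of $\hat G$. The code $q(s)=e^{-s}\hat g(e^{-s})$ attains $\bar H(X)$.

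(b) $0\le\bar H(X)\le H(X)$. If distinct values of $X$ differ by at least $\Delta$, then $\bar H(X)\ge H(X)+\ln(1-e^{-\Delta})$.

(c) $|\bar H(X)-H(\lfloor X\rfloor)|\le3/2$.
\end{proposition}

\begin{IEEEproof}
(a) The codes are the functions $e^{-s}g(e^{-s})$ with $g\ge0$ nonincreasing and $\int_0^\infty g\le1$. Let $(z,z']$ be a maximal interval on which $\hat g$ is a positive constant. There $G\le\hat G$, with equality at both ends. Since $g$ is nonincreasing, $\int_{(z,z']}g\,dG\le\hat g(z')\int_z^{z'}g$. Dividing by $\hat g(z')$ and summing gives $\E[g(e^{-X})/\hat g(e^{-X})]\le1$. The claim follows from Jensen's inequality.

(b) The function $q_X(s)=\sum_{x\le s}\Pr(X=x)e^{-(s-x)}$ is a code with $q_X(x)\ge\Pr(X=x)$. So $\bar H\le H$, and $\bar H\ge0$ because $q\le1$. Under the separation assumption,~\eqref{eq:tail} gives $(1-e^{-\Delta})\sum_xq(x)\le1$ for every code. Gibbs' inequality then gives the lower bound.

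(c) The code $q_{\lfloor X\rfloor}$ shows that $\bar H(X)\le H(\lfloor X\rfloor)+1$. Conversely, for any code and $x\in[k,k+1)$, we have $\int_{k+1}^{k+2}q\ge(1-e^{-1})e^{-1}q(x)\ge e^{-3/2}q(x)$. These integrals sum to at most $1$ over the integers $k$, so Gibbs' inequality applies again.
\end{IEEEproof}

\section{Limitations of Truthful Reverse Auctions}
\label{sec:lower}

\subsection{Review of the Auction of Aditya et al.}

The auction in~\cite[Section 5.3]{source} uses $m^*(\alpha)$ and the efficient powers. It pays each winner its cost plus $u_i(\alpha)$, so its loss is $\sum_iu_i(\alpha)$. This is the total length of the winners' bonuses under the code $q(s)=e^{-s}$, $s\ge0$, which is the continuous analogue of the unary code.

\begin{example}
\label{ex:one}
Take one relay and one destination under normal relaying, with $A_1=\{1,2\}$ and $P_{c,1}=0$. Then $u_1=w_{max}$, so the BS earns nothing, although $w_{max}\to\infty$ as $\gamma_{1,1}\to\infty$. Yet one bit describes the bonus, and Corollary~\ref{cor:levels} below gives an auction that loses at most $\ln2$.
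\end{example}

\subsection{A Kraft Inequality for All Truthful Auctions}

A general auction may use other matchings, other powers and randomization. The next theorem shows that it must still pay for a description of the bonuses. Throughout, winners and bonuses refer to $m^*(\alpha)$, not to the auction under study.

\begin{theorem}
\label{th:lower}
For every truthful IR auction, there are codes $q_i(\cdot\mid\alpha_{-i})$, one for each $i$ and $\alpha_{-i}$, such that at every profile $\alpha$,
\[
L(\alpha)\ge\sum_{i\text{ wins}}\Big(-\ln q_i\big(u_i(\alpha)\mid\alpha_{-i}\big)-\ln K\Big),
\]
where $K$ is given by~\eqref{eq:K}.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: dividing the loss among the relay nodes.} Leonard's theorem~\cite{leonard} states that an assignment problem with nonnegative weights has an optimal dual solution in which every node on one side gets its marginal contribution. Apply it at $\alpha$, with weight $0$ on forbidden pairs and on pairs of negative weight. We obtain numbers $v_j\ge0$ with
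\[
u_i+v_j\ge w_{i,j}\ \text{ on }E,\qquad\sum_iu_i+\sum_jv_j=w_{max}.
\]
For an outcome of the auction, let $d_i=u_i$ if $i$ is unassigned. If $i$ is assigned to $j$ with power $P$, let
\[
d_i=\max\{u_i,w_{i,j}\}-U_{i,j}(P,\alpha_i).
\]
Then $d_i\ge0$. Since $\max\{u_i,w_{i,j}\}\le u_i+v_j$, the sum $\sum_id_i$ is at most $w_{max}$ minus the surplus of the outcome. Put $L_i=\E d_i+r_i$. By~\eqref{eq:loss},
\begin{equation}
\label{eq:split}
L(\alpha)\ge\sum_iL_i(\alpha),\qquad L_i(\alpha)\ge0.
\end{equation}
From now on, fix $i$ and $\alpha_{-i}$. Write $u$, $r$, $\bar P$ and $L_i$ as functions of the valuation $\beta$ of relay $i$.

\emph{Step 2: a small loss requires a large power.} Let $A'=A_i$ for normal and selection relaying. For DF and AF, let $A'$ be the set of $\beta\in A_i$ with $\bar P(\beta)\le P_{m,i}/\kappa$. For an outcome at $\beta$, set $y=\min\{1,P/\bar P(\beta)\}$ if $i$ is assigned power $P$, and $y=0$ if $i$ is unassigned. Let $\bar y(\beta)=\E y$.

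Suppose that $\beta\in A'$ and that $i$ is assigned to $j$. Write $U(P)=U_{i,j}(P,\beta)$. By~\eqref{eq:water} and~\eqref{eq:affine},
\begin{align*}
e^{U(P)}\le e^{U(y\bar P)}&\le1+\lambda y\,e^{U(\bar P)}e^{(\beta+c_i)\bar P(1-y)}\\
&\le1+\lambda y\,e^{1-y}e^{w_{i,j}}.
\end{align*}
Dividing by $e^{\max\{u,w_{i,j}\}}$ gives $e^{-d_i}\le e^{-u}+\lambda ye^{1-y}$. This also holds when $i$ is unassigned. The function $e^{-d}$ is convex and $ye^{1-y}$ is concave on $[0,1]$. So Jensen's inequality and $r\ge0$ give
\begin{equation}
\label{eq:point}
e^{-L_i(\beta)}\le e^{-u(\beta)}+\lambda e\,\bar y(\beta)\,e^{-\bar y(\beta)-r(\beta)}\quad(\beta\in A').
\end{equation}

\emph{Step 3: a large power creates rent.} We claim that for $\beta'<\beta$ in $A_i$,
\begin{equation}
\label{eq:rent}
r(\beta')\ge r(\beta)+\bar y(\beta)\big(1-e^{-(u(\beta')-u(\beta))}\big).
\end{equation}
A relay that declares $\beta$ spends, in expectation, a total power of at least $\bar y(\beta)(\bar P(\beta)+P_{c,i})$. A relay with valuation $\beta'$ may declare $\beta$, so
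\[
r(\beta')\ge r(\beta)+\bar y(\beta)(\beta-\beta')(\bar P(\beta)+P_{c,i}).
\]
Let $\Delta=\int_{\beta'}^\beta\bar P(s)\,ds$. Then $\Delta\le(\beta-\beta')P_{m,i}$ and $\Delta\le\ln\frac{\beta+c_i}{\beta'+c_i}$. Together these give $1-e^{-\Delta}\le(\beta-\beta')\bar P(\beta)$. By Lemma~\ref{lem:mono}(a),
\begin{align*}
1-e^{-(u(\beta')-u(\beta))}&\le1-e^{-\Delta}+(\beta-\beta')P_{c,i}\\
&\le(\beta-\beta')(\bar P(\beta)+P_{c,i}).
\end{align*}
This proves~\eqref{eq:rent}.

\emph{Step 4: the Kraft sum.} For $B\subseteq A_i$, define
\[
\phi_B(s)=\max_{\beta\in B:\ u(\beta)\le s}e^{-L_i(\beta)-(s-u(\beta))},
\]
where an empty maximum is $0$. Then $e^s\phi_B(s)$ is a nondecreasing step function.

Take $B=A'$, and let $t_1<\dots<t_n$ be the points where the step function jumps. Let $\beta_k$ attain the maximum at $t_k$, so that $u(\beta_k)=t_k$. By Lemma~\ref{lem:mono}(a), $\beta_1>\dots>\beta_n$. Put $\delta_k=1-e^{-(t_{k+1}-t_k)}$, with $t_{n+1}=\infty$. Then
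\[
\int\phi_{A'}=\sum_k\delta_ke^{-L_i(\beta_k)}.
\]
We substitute~\eqref{eq:point}. Its first term contributes $\sum_k(e^{-t_k}-e^{-t_{k+1}})\le1$. For the second term, write $\bar y_k=\bar y(\beta_k)$ and set $r(\beta_{n+1})=\infty$. Using $\delta_k\le1$, the inequality $xe^{-x}\le1-e^{-x}$ and~\eqref{eq:rent}, we get
\begin{align*}
\delta_k\bar y_ke^{-\bar y_k-r(\beta_k)}&\le\big(1-e^{-\delta_k\bar y_k}\big)e^{-r(\beta_k)}\\
&\le e^{-r(\beta_k)}-e^{-r(\beta_{k+1})}.
\end{align*}
These terms sum to at most $1$. Hence $\int\phi_{A'}\le1+\lambda e$.

In the first case of~\eqref{eq:K}, we have $A'=A_i$ and $\lambda=1$, so $\int\phi_{A_i}\le K$. In the second case, every $\beta$ in $A''=A_i\setminus A'$ has $\beta+c_i<\kappa/P_{m,i}$. By Lemma~\ref{lem:mono}(a), the bonuses of these valuations lie in an interval of length at most
\[
\int_0^{\kappa/P_{m,i}}\min\{P_{m,i},1/\theta\}\,d\theta+\rho=1+\ln\kappa+\rho.
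\]
The function $\phi_{A''}$ vanishes before this interval, is at most $1$ on it, and has integral at most $1$ after it. So
\[
\int\phi_{A_i}\le\int\phi_{A'}+\int\phi_{A''}\le3+2e+\ln\kappa+\rho\le K.
\]

In both cases, $q_i(\cdot\mid\alpha_{-i})=\phi_{A_i}/K$ is a code. Its value at $u(\beta)$ is at least $e^{-L_i(\beta)}/K$. The theorem now follows from~\eqref{eq:split} by keeping only the terms of the winners.
\end{IEEEproof}

\section{Proposed Reverse Auction}
\label{sec:auction}

We now turn any family of codes $q_i(\cdot\mid\alpha_{-i})$ into an auction. The auction uses the matching $m^*(\alpha)$.

To define the power and payment of relay $i$, fix $\alpha_{-i}$. Let $\beta_1>\dots>\beta_n$ be the valuations in $A_i$ at which $i$ wins. At $\beta_k$, let $j_k$ be its destination, $Q_k$ its efficient power and $t_k$ its bonus. By Lemma~\ref{lem:mono}(b), the $\beta_k$ are the $n$ smallest elements of $A_i$, the $Q_k$ are nondecreasing, and
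\begin{equation}
\label{eq:growth}
t_l-t_k\ge(\beta_k-\beta_l)Q_k\qquad(k<l).
\end{equation}
Let $\ell_k=-\ln q_i(t_k\mid\alpha_{-i})$, which may be infinite. The surplus given up by using power $P$ at $\beta_k$ is
\[
g_k(P)=U_{i,j_k}(Q_k,\beta_k)-U_{i,j_k}(P,\beta_k).
\]
Starting from $P_0=0$ and $z_1=0$, define
\begin{align}
P_k&=\min\{P\in[P_{k-1},Q_k]:\ z_k+g_k(P)\le\ell_k\},\label{eq:power}\\
z_{k+1}&=z_k+(\beta_k-\beta_{k+1})P_k.\label{eq:z}
\end{align}
Here $z_k$ is the rent that keeps valuation $\beta_k$ from overstating its cost of transmission. The rule treats the code length as an allowance for the loss and buys the least power that stays within it. Fig.~\ref{fig:auction} lists the steps.

\begin{figure}[!hbt]
\hrule\smallskip
\begin{algorithmic}[1]
\STATE Assign relay nodes to destination nodes according to $m^*(\alpha)$.
\STATE For each winner $i$, compute the sequences~\eqref{eq:power} and~\eqref{eq:z} from $\alpha_{-i}$.
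\STATE If $i$ declared $\beta_k$, it transmits at power $P_k$ and is paid $\beta_kP_k+z_k+\beta_1P_{c,i}$.
\STATE All other relay nodes stay idle and are paid nothing.
\end{algorithmic}
\smallskip\hrule
\caption{The auction defined by a family of codes.}
\label{fig:auction}
\end{figure}

\begin{theorem}
\label{th:upper}
For every family of codes and each of the four relaying schemes, the auction in Fig.~\ref{fig:auction} is well defined, truthful and IR. At every profile $\alpha$,
\[
L(\alpha)\le\sum_{i\text{ wins}}\Big(-\ln q_i\big(u_i(\alpha)\mid\alpha_{-i}\big)+\rho\Big).
\]
\end{theorem}

\begin{IEEEproof}
\emph{The auction is well defined.} We first show that, for $0<P\le Q_k$ and $0<\Delta<\beta_k$,
\begin{equation}
\label{eq:key}
1-e^{-\Delta P}\le e^{-g_k(P)}\big(1-e^{-\Delta Q_k}\big).
\end{equation}
Up to a constant factor, $e^{-U_{i,j_k}(P,\beta_k)}(1-e^{-\Delta P})$ equals
\[
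\frac{P}{F_{i,j_k}(P)}\cdot e^{(c_i+\beta_k-\Delta)P}\cdot\frac{e^{\Delta P}-1}{P}.
\]
All three factors are positive and nondecreasing in $P$. Comparing the values at $P$ and $Q_k$ gives~\eqref{eq:key}.

Write $q=q_i(\cdot\mid\alpha_{-i})$ and $T(t)=\int_t^\infty q$. We prove by induction on $l$ that
\begin{equation}
\label{eq:inv}
e^{-z_l}\ge T(t_l).
\end{equation}
By~\eqref{eq:tail}, this implies $z_l\le\ell_l$. The closed set in~\eqref{eq:power} then contains $Q_l$, so $P_l$ exists and the induction can continue.

If $P_{l-1}=0$, then $z_l=0$ and~\eqref{eq:inv} holds. Otherwise, let $k<l$ be the first index with $P_k=P_{l-1}$. Then $P_k>P_{k-1}$, so the minimality of $P_k$ and the continuity of $g_k$ give $z_k+g_k(P_k)=\ell_k$. Also $z_l=z_k+\Delta P_k$, where $\Delta=\beta_k-\beta_l$. By~\eqref{eq:key},~\eqref{eq:growth} and~\eqref{eq:tail},
\begin{align*}
e^{-z_k}-e^{-z_l}&=e^{-z_k}\big(1-e^{-\Delta P_k}\big)\\
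&\le q(t_k)\big(1-e^{-(t_l-t_k)}\big)\le T(t_k)-T(t_l).
\end{align*}
Together with~\eqref{eq:inv} for $k$, this gives~\eqref{eq:inv} for $l$.

\emph{Truthfulness and IR.} A relay with valuation $\beta$ that declares $\beta_k$ has utility
\[
V_k(\beta)=z_k+(\beta_k-\beta)P_k+(\beta_1-\beta)P_{c,i}.
\]
By~\eqref{eq:z},
\[
V_{k+1}(\beta)-V_k(\beta)=(\beta_{k+1}-\beta)(P_{k+1}-P_k).
\]
The powers are nondecreasing. So if $\beta=\beta_l$, then $V_k(\beta)$ is largest at $k=l$, where it is nonnegative. If $\beta>\beta_1$, then it is largest at $k=1$, where it is at most $0$. A losing declaration gives utility $0$. Thus the auction is truthful and IR.

\emph{The loss.} By~\eqref{eq:loss}, a winner with valuation $\beta_k$ contributes $g_k(P_k)+V_k(\beta_k)$ to the loss. By~\eqref{eq:power}, this is at most $\ell_k+\rho$.
\end{IEEEproof}

\begin{remark}
\label{rem:pay}
The proof of truthfulness and IR is the standard one. It applies to any nondecreasing sequence of powers with the payments in Fig.~\ref{fig:auction}.
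\end{remark}

\begin{proposition}
Suppose $|A_i|\le N$ for all $i$. Given the weights, efficient powers and codes, the auction requires at most $1+D(N+1)$ maximum weight matchings and the solution of at most $DN$ monotone equations in one variable.
\end{proposition}

\begin{IEEEproof}
One matching finds the winners. Each winner needs one matching for $w_{max}^{-i}$ and one for each valuation. By concavity, $g_k$ is nonincreasing on $[0,Q_k]$, so each step~\eqref{eq:power} involves at most one monotone equation.
\end{IEEEproof}

\section{Comparison of the Proposed Auction with Optimal Auctions}
\label{sec:compare}

\subsection{Comparison under a Prior}

Let $\pi$ be a prior on $\prod_iA_i$. Let $\bar H(u_i\mid\alpha_{-i},\,i\text{ wins})$ be the ironed entropy of the bonus of $i$, conditioned on the particular value $\alpha_{-i}$ and on $i$ winning. Define
\[
J(\pi)=\sum_i\sum_{\alpha_{-i}}\Pr(\alpha_{-i},\,i\text{ wins})\;\bar H(u_i\mid\alpha_{-i},\,i\text{ wins}).
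\]
This quantity depends only on what the auction of~\cite{source} does under $\pi$. Proposition~\ref{prop:entropy}(a) evaluates it.

\begin{theorem}
\label{th:entropy}
For every network in Section~\ref{sec:model} and every prior $\pi$,
\[
J(\pi)-D\ln K\ \le\ L^*(\pi)\ \le\ J(\pi)+D\rho.
\]
An auction of the form in Fig.~\ref{fig:auction} meets the upper bound. For normal or selection relaying with $\rho=0$, the bounds differ by $D\ln(1+e)$, which is less than the revenue from $0.95$ bit/s/Hz per destination node.
\end{theorem}

\begin{IEEEproof}
There are at most $D$ winners. Take expectations in Theorem~\ref{th:lower}. Given $\alpha_{-i}$ and that $i$ wins, the expected length of $u_i$ is at least its ironed entropy. This gives the lower bound. For the upper bound, apply Theorem~\ref{th:upper} with the optimal codes from Proposition~\ref{prop:entropy}(a), using any code where the conditioning event has probability zero. Finally, $\ln(1+e)/(2\ln2)<0.95$.
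\end{IEEEproof}

Thus the largest possible improvement over~\cite{source} in expected BS utility is $\E_\pi\sum_iu_i-J(\pi)$, up to the gap in Theorem~\ref{th:entropy}.

The theorem also bounds the value of monitoring the relay nodes. Suppose the BS observes a signal $S$ with finitely many values, such as a noisy battery reading, and then chooses a truthful IR auction. Let $L_S^*=\sum_s\Pr(S=s)L^*(\pi(\cdot\mid s))$ be its least expected loss. The following is an analogue of the bound of Barron and Cover~\cite{barron} for portfolios.

\begin{corollary}
$L^*(\pi)-L_S^*\le\sum_iI(\alpha_i;S\mid\alpha_{-i})+D(\ln K+\rho)$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{th:entropy}, it suffices to bound the expected decrease in $J$. Condition on $\alpha_{-i}$ and on $i$ winning. Let $q_s$ be an optimal code given $S=s$, and let $p_s$ be the conditional probability of $s$. Then $q=\sum_sp_sq_s$ is a code. For each possible bonus $t$, the numbers $p_sq_s(t)/q(t)$ form a distribution on $s$. So Gibbs' inequality gives
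\[
\E\ln\frac{q_S(u_i)}{q(u_i)}\le I(u_i;S)\le I(\alpha_i;S),
\]
with all terms conditioned as above. The left side is at least the expected decrease in ironed entropy. Given $\alpha_{-i}$, the event that $i$ wins is determined by $\alpha_i$. So by the chain rule, the right side, weighted by $\Pr(\alpha_{-i},\,i\text{ wins})$ and summed over $\alpha_{-i}$, is at most $I(\alpha_i;S\mid\alpha_{-i})$.
\end{IEEEproof}

\subsection{Comparison at Every Profile}

Theorems~\ref{th:lower} and~\ref{th:upper} do not involve a prior. They show that randomization and changes to the matching of~\cite{source} gain little at any profile.

\begin{corollary}
For every truthful IR auction with loss $L$, there is a deterministic truthful IR auction that always uses $m^*(\alpha)$ and whose loss is at most $L(\alpha)+D(\ln K+\rho)$ at every $\alpha$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:upper} to the codes from Theorem~\ref{th:lower}.
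\end{IEEEproof}

\begin{corollary}
\label{cor:levels}
If $|A_i|\le N$ for all $i$, then some truthful IR auction loses at most $D(\ln N+\rho)$ at every profile, whatever the channel gains.
\end{corollary}

\begin{IEEEproof}
In Theorem~\ref{th:upper}, use the code $q_X$ from the proof of Proposition~\ref{prop:entropy}(b), where $X=u_i(\beta,\alpha_{-i})$ and $\beta$ is uniform on $A_i$.
\end{IEEEproof}

\section{Tightness of the Bounds}
\label{sec:tight}

No positive constant can be subtracted from the upper bound in Theorem~\ref{th:entropy}, since a prior concentrated on one profile has $J=0$ and $L^*\ge0$. We now consider the other terms.

\begin{theorem}
\label{th:tight}
(a) For every $D$ and $\epsilon>0$, there are a normal relaying network with $\rho=0$ and a product prior such that $J-L^*\ge D(\ln(1+e)-\epsilon)$.

(b) There are DF networks with $\rho=0$ and arbitrarily large $\kappa$, and product priors, such that $J-L^*\ge D(\ln\ln\kappa-3)$.

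(c) For every $D$ and $\rho>0$, there are a normal relaying network and a product prior such that $L^*-J\ge D(\rho/2-\ln2)$.
\end{theorem}

\begin{IEEEproof}
(a) It suffices to treat one pair and take $D$ disjoint independent copies. Let $M\ge2$, $\gamma_{1,1}=1$, $c_1=P_{c,1}=0$ and $P_{m,1}=e^{nM}$. The valuation is $\beta_0=1-1/M$ with probability $p=1/(1+e)$. Otherwise it is uniform on $\beta_k=e^{-kM}$, $1\le k\le n$.

The relay always wins, and its bonus is $w(\beta)=\beta-1-\ln\beta$. As $M\to\infty$, we have $w(\beta_0)\to0$, and the gaps between the bonuses tend to infinity. By Proposition~\ref{prop:entropy}(b), $J$ tends to the entropy of the prior, which is
\[
\ln(1+e)+(1-p)(\ln n-1).
\]

Use power $0$ at $\beta_0$ and power $y_k/\beta_k$ at $\beta_k$, where $y_k=1/(n-k+1)$. These powers increase with $k$. By Remark~\ref{rem:pay}, they can be implemented with a rent of at most $\sum_{1\le l<k}y_l$ at $\beta_k$. The surplus at $\beta_k$ is at least $\ln(y_k/\beta_k)-y_k$. So the loss there is at most
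\[
e^{-M}-1-\ln y_k+\sum_{l=1}^ky_l.
\]
The last sum has average $1$ over $k=1,\dots,n$. Therefore
\[
L^*\le p\,w(\beta_0)+(1-p)\Big(e^{-M}+\frac{\ln n!}{n}\Big).
\]
Let $M\to\infty$ and then $n\to\infty$, and use $(\ln n!)/n=\ln n-1+o(1)$.

(b) Fix $n\ge3$ and let $D$ be large. There are $D$ relay nodes, and all $\tau_j$, $c_i$ and $P_{c,i}$ are zero. Put $\gamma=e^{D(n+1)}$ and $\sigma=\gamma e^n$. Each relay $i<D$ has $\sigma_i=\sigma$ and $P_{m,i}=e^n$. It may serve destination $i$ with $\gamma_{i,i}=\gamma$, or destination $i+1$ with $\gamma_{i,i+1}=\sigma$. Its valuation is $e^{-k_i}$, where the $k_i$ are independent and uniform on $\{1,\dots,n\}$. Direct maximization gives
\begin{align*}
w_{i,i}&=\ln\gamma+k_i-1+e^{-k_i}/\gamma,\\
w_{i,i+1}&=\ln(1+\sigma)-e^{-k_i}.
\end{align*}
The second maximum is attained at power $1$, where the rate saturates. The differences $\xi_i=w_{i,i+1}-w_{i,i}$ are independent and lie in $(0,n+1)$. Let $\Xi=\sum_{i<D}\xi_i$ and $\omega=\E\Xi+D$.

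Relay $D$ may serve only destination $D$. It has $A_D=\{1\}$, $P_{m,D}=1$ and $\sigma_D=\gamma_{D,D}$, and this gain is chosen so that $w_{D,D}=\omega$. In this network, $e^n/2<\kappa<e^n$.

Since $w_{i,i}>\Xi$ for $i<D$, every maximum weight matching uses all relay nodes $i<D$. If it also uses relay $D$, it must be the diagonal matching. Otherwise, it shifts every relay $i<D$ to destination $i+1$. So
\[
w_{max}=\sum_{i<D}w_{i,i}+\max\{\omega,\Xi\}.
\]

Consider the auction that ignores the declarations, uses the shifted matching at power $1$, and pays each matched relay $1/e$. It is truthful and IR, and its loss is at most $(\omega-\Xi)^++D/e$. The variance of $\Xi$ is at most $D(n+1)^2$. So for large $D$,
\[
L^*\le D+(n+1)\sqrt D+D/e\le2D.
\]

Now fix $i<D$. The event $\Xi-\xi_i<\omega-n-1$ depends only on $\alpha_{-i}$. By Chebyshev's inequality, its probability is $1-O(n^2/D)$. On this event, the diagonal matching is the unique optimum for every $\alpha_i$, and $u_i$ equals $w_{i,i}$ plus a constant. So $u_i$ is uniform on $n$ values that are at least $1/2$ apart. By Proposition~\ref{prop:entropy}(b), its ironed entropy is at least $\ln n-0.94$. Hence $J\ge D(\ln n-1)$ for large $D$. The claim follows because $n>\ln\kappa$.

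(c) Take $D$ disjoint pairs with $P_{c,i}=\rho$ and independent valuations that are uniform on $\{1,2\}$. Choose the gains so that $w_{i,i}(2)\ge\rho$. Then $J\le D\ln2$. The loss is the sum of the losses of the pairs. Fix $\alpha_{-i}$, and suppose relay $i$ is assigned with probability $x$ at valuation $2$. The loss of its pair at valuation $2$ is at least $(1-x)\rho$. By truthfulness, its rent at valuation $1$ is at least $x\rho$. So each pair loses at least $\rho/2$ in expectation.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

We asked how far the BS utility of the relay auction in~\cite{source} can be raised by dominant-strategy truthful, ex post IR auctions, with finite valuation sets and linear interference costs. That auction loses the sum of the bonuses, whereas an optimal auction loses their conditional ironed entropy, up to an additive gap. This performance is attained by keeping the same matching and choosing the powers from a code.

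For normal and selection relaying without processing power, the gap is $\ln(1+e)$ per destination node, and this constant is optimal. The linear dependence on the processing spread and the doubly logarithmic dependence on $\kappa$ for DF are also necessary. We have not shown that the gap for AF is tight. Since the bounds are additive, they say little when the bonuses are already below about one unit. Nonlinear interference costs and privately known channel gains remain open.

\end{document}
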